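\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\h}{\mathbf h}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Riemannian Inexact Gradient Methods Beyond the $\mathcal O(1/K)$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonconvex optimization on a complete $d$-dimensional Riemannian manifold when only biased gradients are available, as in quadratic discrimination with estimated covariances. Talwar, Kupinski and Jalilzadeh showed that $K$ gradients with relative error at most $\delta<1$ reduce the squared gradient norm to $\cO(1/K)$. We give a deterministic method that attains $\cO(K^{-2q/(q+1)})$ from the same information whenever the $q$th derivative of the objective is Lipschitz. The result holds for every $\delta<1$ and for adversarial errors, and it needs no function values and no curvature bounds. No deterministic method based on gradients alone has a better exponent, even with exact gradients. For a Lipschitz Hessian, the method reaches gradient norm $\epsilon$ in $\cO(\sqrt d\,\epsilon^{-3/2}+d\log(1/\epsilon))$ calls, and we prove that no smaller power of $d$ in the leading term is valid for all $\delta<1$. Faster rates also follow for decaying absolute errors and for stochastic biased gradients. For Jeffrey's divergence on the Grassmannian, the rate is $\cO(K^{-2+\eta})$ for every $\eta>0$.
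\end{abstract}

\section{Introduction}

A quadratic test for two classes of high-dimensional images is usually applied after projecting the images onto a small subspace. Choosing this subspace is an optimization problem on a Grassmann manifold, and its objective depends on covariance matrices that are known only approximately. The computed gradients are therefore biased. This led Talwar, Kupinski and Jalilzadeh \cite{TKJ} to the general problem
\[
\min_{x\in\M} f(x),
\]
where $\M$ is a Riemannian manifold, $f$ is smooth and possibly nonconvex, and the $k$th gradient call returns a tangent vector $\Delta_k=\grad f(x_k)-e_k$.

They proved that Riemannian inexact gradient descent (RiGD) satisfies
\begin{equation}\label{eq:old}
\min_{k<K}\|\grad f(x_k)\|^2=\cO(1/K)
\end{equation}
for $L$-smooth $f$ in two cases. The first is $\|e_k\|=\cO((k+1)^{-a})$ with $a>1/2$ \cite[Theorem 1, Corollary 1]{TKJ}. The second is $\|e_k\|\le\delta\|\grad f(x_k)\|$ with $\delta<1$ \cite[Theorem 3]{TKJ}.

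If only the gradient is Lipschitz, no deterministic method based on gradients alone improves \eqref{eq:old} \cite{CBS}. The discrimination objective, however, has bounded derivatives of every order. With exact gradients one can use such smoothness by forming finite differences. A constant relative error defeats this approach, because it leaves an error in a difference quotient that can be as large as a fixed fraction of the quotient itself. We show that the full higher-order rate can nevertheless be attained, for every $\delta<1$.

\subsection{Related work}

Besides \cite{TKJ}, inexact gradient descent on manifolds was analyzed by Zhou et al.\ \cite{ZDWP}, who obtain rates for the iterates under a Kurdyka--{\L}ojasiewicz condition. In Euclidean space, Vasin, Tyurin and Gasnikov \cite{VTG} treat combined relative and absolute errors. Vasin and Gasnikov \cite{VG} prove that a fixed relative error worsens the dimension-free complexity exponent even for convex quadratics. For general nonconvex objectives, we know of no earlier improvement of the exponent in \eqref{eq:old} from gradients with a constant relative error alone.

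Much more is known for exact information. With a Lipschitz gradient and Hessian, $\cO(\epsilon^{-7/4})$ gradients give a point with gradient norm at most $\epsilon$ \cite{LL}, and this is optimal in high dimension \cite{Zhou}. A version on manifolds, with constants that depend on curvature, is given in \cite{CB}. Methods that use $q$ derivatives need $\cO(\epsilon^{-(q+1)/q})$ calls \cite{Birgin}. Doikov and Grapiglia \cite{DG1} reuse finite-difference Hessians to obtain $\cO(\sqrt d\,\epsilon^{-3/2})$ gradient calls. The factor $\sqrt d$ has since been lowered to $d^{1/3}$; see \cite{MP} and the work of Chen et al.\ discussed there. Lower-order implementations of tensor methods appear in \cite{CJW,DG2,Kab}. These finite-difference constructions rely on accurate derivatives.

Zhou and Suzuki \cite[Theorem 4.1]{ZS} prove the following lower bound. On $\R$, and hence on $\R^d$, consider functions with an $L_q$-Lipschitz $q$th derivative and initial gap at most $\Gamma$. For all small $\epsilon$, every deterministic method that sees exact derivatives but no function values needs at least
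\begin{equation}\label{eq:ZS}
c_q\,\Gamma L_q^{1/q}\epsilon^{-(q+1)/q}
\end{equation}
calls in the worst case, where $c_q>0$ depends only on $q$.

Our tools have several sources. The filter equations are those of Kalman and Bucy \cite{Kalman,KB}, and the log-determinant argument comes from online regression \cite{AW,Vovk}. Gradients and Hessians have been estimated by filtering under statistical noise models \cite{Vuc,WS}. Online learning has been used to choose the steps \cite{CMO} and the Hessian model \cite{JMP} in nonconvex optimization. Our rule of calling the oracle where the predicted gradient nearly vanishes is inspired by defensive forecasting \cite{VTS}. Our lower bound builds on the quadratic instance of \cite{VG}, on the hidden intervals of \cite{CBS,ZS}, and on the adaptive rotations of \cite{CDHS}.

\subsection{Contribution}

We introduce the \emph{Riemannian Inexact Gradient Filter} (RiGF) and prove the following.
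\begin{itemize}
\item \textbf{Convergence rate.} For every $q\ge1$ and $\delta<1$, RiGF needs $\cO(d^{(q-1)/2}\epsilon^{-(q+1)/q})$ inexact gradients, plus a term logarithmic in $1/\epsilon$ (Theorem~\ref{th:main}). The case $q=1$ gives the rate \eqref{eq:old}, the case $q=2$ gives $\cO(K^{-4/3})$, and the exponent tends to $2$ as $q$ grows. The power of $\epsilon$ matches \eqref{eq:ZS}.
\item \textbf{Absolute and stochastic errors.} If $\|e_k\|=\cO((k+1)^{-a})$, the rate is $\cO(K^{-2\min\{a,\,q/(q+1)\}})$. For $q\ge2$ this improves \eqref{eq:old} for every $a>1/2$. A similar bound holds in expectation.
\item \textbf{Dependence on the dimension.} For $q=2$, every deterministic method needs $\Omega(d^{\,b}\epsilon^{-3/2})$ calls for each $b<\arcsin(\delta)/\pi$ (Theorem~\ref{th:lower}). Hence $1/2$ is the best power of $d$ that holds for all $\delta<1$.
\item \textbf{Application to discrimination.} The rates apply to Jeffrey's divergence on the Grassmannian with every $q$.
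\end{itemize}

Section~\ref{sec:prelim} states the assumptions, and Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:grass} treats the Grassmannian.

\section{Mathematical preliminaries}\label{sec:prelim}

Let $\M$ be a complete Riemannian manifold of dimension $d$, with exponential map $\Exp$. A \emph{frame} at $x$ is an orthonormal basis $F=(F_1,\dots,F_d)$ of $\mathcal T_x\M$. We write $\nabla^jf$ for the $j$th covariant derivative of $f$. It is a $j$-linear form, not necessarily symmetric, and we measure it in operator norm. If $V_1,\dots,V_j$ are parallel fields along a geodesic $\gamma$, then
\begin{equation}\label{eq:cov}
\frac{d}{dt}\nabla^jf(V_1,\dots,V_j)=\nabla^{j+1}f(\dot\gamma,V_1,\dots,V_j).
\end{equation}
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|E\|_A^2=\tr(E^\top AE)$. We put $t_+=\max\{t,0\}$.

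\subsection{Assumptions}

\begin{assumption}[Smoothness of order $q$]\label{as:smooth}
The function $f$ is $C^q$ for an integer $q\ge1$. There is $L_q>0$ such that $t\mapsto\nabla^qf(V_1,\dots,V_q)$ is $L_q$-Lipschitz along every unit-speed geodesic, for all parallel unit fields $V_1,\dots,V_q$.
\end{assumption}

For $q=1$ and $q=2$ these are the usual Lipschitz conditions on the gradient and the Hessian. We assume no global bound on derivatives of lower order. By \eqref{eq:cov}, a $C^\infty$ function on a compact manifold satisfies the assumption for every $q$.

\begin{assumption}[Finite gap]\label{as:gap}
The value $f^*=\inf f$ is finite, and $f(x_0)-f^*\le\Gamma$ for some $\Gamma>0$.
\end{assumption}

\begin{assumption}[Gradient error]\label{as:err}
There are $\delta\in[0,1)$ and numbers $\xi_k\ge0$ such that the answer $\Delta_k\in\mathcal T_{x_k}\M$ to the $k$th call satisfies
\[
\|\Delta_k-\grad f(x_k)\|^2\le\delta^2\|\grad f(x_k)\|^2+\xi_k^2 .
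\]
\end{assumption}

The errors may depend on the whole history, and the algorithm does not know the $\xi_k$. Taking $\xi_k=0$ gives the relative error condition of \cite{TKJ}, and taking $\delta=0$ and $\xi_k=\|e_k\|$ gives their absolute errors. As in \cite{TKJ}, a gradient computed in an ambient space is first projected onto the tangent space.

\section{Algorithm Design and Theoretical Guarantees}\label{sec:alg}

The algorithm carries a frame along its path and keeps a model of the first $q$ derivatives of $f$ in that frame. For a target accuracy $\epsilon>0$, set
\[
m=\frac{1-\delta^2}{2},\qquad
\omega=d^{(q-1)/2}\Big(\frac{2L_q}{\epsilon}\Big)^{1/q},\qquad
\tau=\frac{\sqrt m}{2},\qquad
\kappa=\frac{2q\omega}{\tau}.
\]
Define scales by $\nu_j=\omega d^{-j}$, $\sigma_0=\epsilon/2$ and $\sigma_{j+1}=\nu_j\sigma_j$. Then
\begin{equation}\label{eq:sigma}
\sigma_j=(\epsilon/2)^{1-j/q}L_q^{j/q}d^{\,j(q-j)/2},\qquad\text{so that }\sigma_q=L_q .
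\end{equation}

A \emph{word} is a sequence $I=(i_1,\dots,i_j)$ in $\{1,\dots,d\}$ of length $|I|=j\le q-1$. There are $D=1+d+\dots+d^{q-1}$ words, including the empty word. For a point $x$ with frame $F$, define $\Theta\in\R^{D\times d}$ by
\[
\Theta_{I,l}=\sigma_{j}^{-1}\,\nabla^{j+1}f(x)(F_{i_1},\dots,F_{i_j},F_l).
\]
Let $\h\in\R^D$ be the coordinate vector of the empty word. Then $g=\Theta^\top\h$ is the coordinate vector of $\grad f(x)/\sigma_0$. The algorithm never sees $\Theta$. It stores a model $Z\in\R^{D\times d}$ and a positive definite matrix $P\in\R^{D\times D}$. We always write $\hat g=Z^\top\h$ for the predicted gradient.

Let $Q$ be the $D\times D$ diagonal matrix with $Q_{I,I}=2\nu_{|I|}$. For a unit vector $u\in\R^d$, let $N_u$ be the $D\times D$ matrix with
\[
(N_u)_{I,\,iI}=\nu_{|I|}\,u_i\qquad(|I|\le q-2,\ 1\le i\le d)
\]
and all other entries zero. Here $iI$ is the word $I$ with $i$ prepended. While the point moves in direction $u$, the model evolves by
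\begin{equation}\label{eq:flow}
\dot P=N_uP+PN_u^\top+Q,\qquad \dot Z=N_uZ+\kappa P\h u^\top .
\end{equation}
Since $N_u$ is nilpotent, the solutions are polynomials in $t$. We call each such motion a \emph{leg}.

\begin{algorithm}[htbp]
\caption{Riemannian Inexact Gradient Filter (RiGF)}\label{alg}
\begin{algorithmic}[1]
\STATE{\bf Input:} $x_0\in\M$, constants $q,L_q,\delta$, accuracy $\epsilon>0$, parameter $\Lambda\ge1$
\STATE $x\leftarrow x_0$, \ $F\leftarrow$ any frame at $x_0$, \ $Z\leftarrow0$, \ $P\leftarrow\Lambda I$
\FOR{$k=0,\dots,K-1$}
\STATE $x_k\leftarrow x$; obtain $\Delta_k$; let $y$ be the coordinates of $\Delta_k/(m\sigma_0)$ in $F$
\STATE $w\leftarrow(\|y\|^2+4/m)^{-1}$, \ $\lambda\leftarrow w\,\h^\top P\h$
\STATE $Z\leftarrow Z+\frac{w}{1+\lambda}P\h(y-\hat g)^\top$, and then $P\leftarrow P-\frac{w}{1+\lambda}P\h\h^\top P$
\WHILE{$\|\hat g\|>\tau$}
\STATE $u\leftarrow-\hat g/\|\hat g\|$
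\STATE Move $x$ along $t\mapsto\Exp_x(t\sum_iu_iF_i)$, transport $F$ in parallel, and evolve $(P,Z)$ by \eqref{eq:flow}, until the first time that $\langle\hat g,u\rangle=-\tau/2$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Two features distinguish Algorithm~\ref{alg} from an ordinary Kalman filter. First, the oracle is called only where the model predicts a very small gradient. If the true gradient is large there, then any answer with $\delta<1$ exposes an error in the model. Second, the term $\kappa P\h u^\top$ makes any increase of $f$ along a leg pay for itself by a decrease of the model error. Thus the model need not become accurate, and no step has to be certified as a descent step.

\subsection{Convergence Analysis}

Let $B=\max_{0\le j<q}\|\nabla^{j+1}f(x_0)\|/\sigma_j$. By \eqref{eq:sigma}, $B$ is nonincreasing in $\epsilon$, and $B=\cO(1/\epsilon)$ as $\epsilon\to0$.

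\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:smooth}--\ref{as:err} hold, and define
\begin{equation}\label{eq:Keps}
K_\epsilon=\frac{182\,q\,d^{(q-1)/2}\,\Gamma L_q^{1/q}}{(1-\delta^2)^{3/2}\,\epsilon^{(q+1)/q}}
+\frac{4D}{1-\delta^2}\Big(\log\Lambda+\frac{B^2}{\Lambda}\Big).
\end{equation}
For every $K$, the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:master}
K\le K_\epsilon+\frac{2}{\epsilon^2}\sum_{k=0}^{K-1}r_k,
\qquad r_k=\Big(\epsilon^2+\frac{\xi_k^2}{m}-\|\grad f(x_k)\|^2\Big)_+ .
\end{equation}
In particular, if $K>K_\epsilon$, then $\|\grad f(x_k)\|^2<\epsilon^2+2\xi_k^2/(1-\delta^2)$ for some $k<K$.
\end{theorem}

\begin{proof}
Write $A=P^{-1}$ and $E=\Theta-Z$. The flow \eqref{eq:flow} keeps $P$ positive definite by variation of constants. Line 6 does too, since it replaces $A$ by $A+w\h\h^\top$. Consider
\[
\Phi=\frac{2\kappa}{\sigma_0}\big(f(x)-f^*\big)+\|E\|_A^2+\big(\tr A-\log\det A-D\big).
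\]
All three terms are nonnegative, the last because $t-\log t\ge1$ for $t>0$.

\emph{Step 1: a leg.} Write $N=N_u$. By \eqref{eq:cov}, the row $\Theta_I$ has derivative $\nu_{|I|}\sum_iu_i\Theta_{iI}$ when $|I|\le q-2$. By Assumption~\ref{as:smooth}, each row with $|I|=q-1$ is Lipschitz in the Euclidean norm, with constant $L_q/\sigma_{q-1}=\nu_{q-1}$. So $\Phi$ is locally Lipschitz along the leg, and almost everywhere
\[
\dot\Theta=N\Theta+W,
\]
where $W$ is supported on the $d^{q-1}$ rows with $|I|=q-1$, each of norm at most $\nu_{q-1}$. There are $d^j$ words of length $j$, and $d^j\nu_j=\omega$. Therefore
\begin{equation}\label{eq:traces}
\tr N=0,\qquad \tr Q=2q\omega,\qquad
\|Q^{-1/2}N\|_F^2=\frac{(q-1)\omega}{2},\qquad
\|Q^{-1/2}W\|_F^2\le\frac{\omega}{2}.
\end{equation}

From \eqref{eq:flow} we have $\dot E=NE+W-\kappa P\h u^\top$ and $\dot A=-AN-N^\top A-AQA$. The terms containing $N$ cancel in the derivative of $\|E\|_A^2$, and Young's inequality gives
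\[
\frac{d}{dt}\|E\|_A^2
=2\tr(E^\top AW)-\|Q^{1/2}AE\|_F^2-2\kappa\langle g-\hat g,u\rangle
\le\frac\omega2-2\kappa\langle g-\hat g,u\rangle .
\]
Next, put $Y=Q^{1/2}A$. Completing the square and using \eqref{eq:traces},
\begin{align*}
\frac{d}{dt}(\tr A-\log\det A)
&=\tr(QA)-2\tr(AN)-\tr(AQA)\\
&=2\big\langle Y,\tfrac12Q^{1/2}-Q^{-1/2}N\big\rangle_F-\|Y\|_F^2\\
&\le\big\|\tfrac12Q^{1/2}-Q^{-1/2}N\big\|_F^2
=\frac{q\omega}{2}+\frac{(q-1)\omega}{2}.
\end{align*}
The first term of $\Phi$ has derivative $2\kappa\langle g,u\rangle$, so the unknown vector $g$ cancels in the sum. Since $\langle\hat g,u\rangle\le-\tau/2$ throughout the leg,
\begin{equation}\label{eq:leg}
\dot\Phi\le q\omega+2\kappa\langle\hat g,u\rangle\le q\omega-\kappa\tau=-q\omega .
\end{equation}

\emph{Step 2: a call.} A superscript $+$ marks values after line 6. The quadratic function
\[
X\mapsto\|X-Z\|_A^2+w\|X^\top\h-y\|^2
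\]
has quadratic part $\|X\|_{A^+}^2$. Its minimizer is $Z^+$, and its minimum is $s/(1+\lambda)$, where $s=w\|y-\hat g\|^2$. Evaluating it at $X=\Theta$ gives
\[
\|E^+\|_{A^+}^2=\|E\|_A^2+w\|g-y\|^2-\frac{s}{1+\lambda}.
\]
Also $\tr A^+=\tr A+w$ and $\det A^+=(1+\lambda)\det A$. Hence
\[
\Phi^+-\Phi=w\|g-y\|^2+w-\Big(\frac{s}{1+\lambda}+\log(1+\lambda)\Big).
\]
At every call $\|\hat g\|\le\tau$. The definition of $w$ gives $w\|y\|^2\le1$, $2w\|y\|\le\sqrt m/2$ and $w\le m/4$. Since $\log(1+\lambda)\ge\lambda/(1+\lambda)$,
\[
\frac{s}{1+\lambda}+\log(1+\lambda)\ge\min\{s,1\}
\ge w\|y\|^2-2w\|y\|\,\|\hat g\|\ge w\|y\|^2-\frac m4 .
\]
It follows that
\begin{equation}\label{eq:mid}
\Phi^+-\Phi\le w\big(\|g\|^2-2\langle y,g\rangle\big)+\frac m2 .
\end{equation}

In the scaled variables, Assumption~\ref{as:err} reads $\|my-g\|^2\le(1-2m)\|g\|^2+\xi_k^2/\sigma_0^2$. Expanding and dividing by $m$,
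\[
\|g\|^2-2\langle y,g\rangle\le-m\|y\|^2-\|g\|^2+\frac{\xi_k^2}{m\sigma_0^2}.
\]
Insert this in \eqref{eq:mid}, and use $wm\|y\|^2=m-4w$, $w\le m/4$ and $\sigma_0=\epsilon/2$. We obtain
\begin{equation}\label{eq:call}
\Phi^+-\Phi\le-\frac m2+w\Big(4-\|g\|^2+\frac{\xi_k^2}{m\sigma_0^2}\Big)
\le-\frac m2+\frac{m}{\epsilon^2}\,r_k .
\end{equation}

\emph{Step 3: summation.} Every while loop terminates by Theorem~\ref{th:legs} below, whose proof relies only on Steps 1 and 2. Initially $Z=0$, $A=I/\Lambda$, and each row of $\Theta$ has norm at most $B$. The initial value of $\Phi$ therefore satisfies
\[
\Phi_0\le\frac{16\,q\omega\Gamma}{\sqrt m\,\epsilon}+\frac{DB^2}{\Lambda}+D\log\Lambda .
\]
Since $32\cdot2^{3/2}\cdot2^{1/q}<182$, we have $2\Phi_0/m\le K_\epsilon$. By \eqref{eq:leg}, \eqref{eq:call} and $\Phi\ge0$,
\[
0\le\Phi_0-\frac{mK}{2}+\frac{m}{\epsilon^2}\sum_{k<K}r_k,
\]
which gives \eqref{eq:master}. If $K>K_\epsilon$, then some $r_k$ is positive.
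\end{proof}

\begin{remark}[Lipschitz Hessians]
For $q=2$, $\xi_k=0$ and $\Lambda=1+B^2$, a point with gradient norm below $\epsilon$ is reached within
\[
\cO\Big(\frac{\Gamma\sqrt{dL_2}}{(1-\delta^2)^{3/2}\,\epsilon^{3/2}}+\frac{d\log(2+B)}{1-\delta^2}\Big)
\]
calls. The size of the Hessian enters only through the logarithm. A good iterate can also be identified: when $\xi_k=0$, the one with the smallest $\|\Delta_k\|$ has gradient norm at most $(1+\delta)\epsilon/(1-\delta)$.
\end{remark}

To obtain a rate without fixing $\epsilon$ or knowing $B$, we run the algorithm in stages $i=0,1,\dots$. Stage $i$ restarts at $x_0$ and makes $2^i$ calls with $\Lambda=4^i$ and $\epsilon=\epsilon_i$. Here $\epsilon_i$ is chosen so that the first term of \eqref{eq:Keps} equals $2^{i-1}$, which gives $\epsilon_i=\epsilon_0\,2^{-iq/(q+1)}$. Calls are numbered consecutively across stages.

\begin{corollary}\label{cor:rate}
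Under Assumptions~\ref{as:smooth}--\ref{as:err}, the staged method has the following rates.
\begin{itemize}
\item[(i)] If $\xi_k=0$ for all $k$, then $\min_{k<K}\|\grad f(x_k)\|^2=\cO(K^{-2q/(q+1)})$.
\item[(ii)] If $\xi_k=\cO((k+1)^{-a})$ with $a>0$, then $\min_{k<K}\|\grad f(x_k)\|^2=\cO(K^{-2\min\{a,\,q/(q+1)\}})$.
\end{itemize}
\end{corollary}

\begin{proof}
In stage $i$ we have $B^2=\cO(\epsilon_i^{-2})=\cO(4^i)$, so the second term of \eqref{eq:Keps} is $\cO(i)$. Thus $K_{\epsilon_i}<2^i$ for all large $i$. By Theorem~\ref{th:main}, some call $k$ of such a stage has $\|\grad f(x_k)\|^2<\epsilon_i^2+\xi_k^2/m$. If $i$ is the last stage completed within $K$ calls, then each of its calls has $k+1\ge2^i>K/4$. Both claims follow.
\end{proof}

{\bf Stochastic biased extension.} Theorem~\ref{th:main} holds on every sample path, so it also applies to random errors. To bound an expectation, replace stage $i$ by runs $j=0,\dots,i$. Run $j$ starts at $x_0$ and makes $n_{ij}=\lceil2^i/(j+1)^2\rceil$ calls with $\Lambda=4^i$ and accuracy $\epsilon_{ij}=4^j\epsilon_i$.

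\begin{corollary}\label{cor:stoch}
Suppose Assumptions~\ref{as:smooth}--\ref{as:err} hold with random $\xi_k$, and $\mathbb E[\xi_k^2]=\cO((k+1)^{-2a})$ for some $a>0$. Then this variant satisfies
\[
\mathbb E\Big[\min_{k<K}\|\grad f(x_k)\|^2\Big]=\cO\big(K^{-2q/(q+1)}+K^{-2a}\log K\big).
\]
\end{corollary}

\begin{proof}
Let $G$ be the minimum in the statement, and let $i$ be the last completed stage. Each stage $i'$ makes between $2^{i'}$ and $3\cdot2^{i'}$ calls. So $K<12\cdot2^i$, and every call of stage $i$ has $k+1\ge2^i$.

Since $4^j\ge(j+1)^2$, the first term of $K_{\epsilon_{ij}}$ is at most $n_{ij}/2$. The second is $\cO(i)$ uniformly in $j$, hence at most $n_{ij}/4$ for large $i$. Let $X_j$ be the average of $\xi_k^2$ over run $j$. If $G\ge\epsilon_{ij}^2$, then $r_k\le\xi_k^2/m$ in that run, and \eqref{eq:master} gives $\epsilon_{ij}^2\le8X_j/m$.

For large $i$ we also have $G\le\|\grad f(x_0)\|^2<\epsilon_{ii}^2$. So either $G<\epsilon_i^2$, or $\epsilon_{ij}^2\le G<16\epsilon_{ij}^2$ for some $j<i$. In both cases
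\[
G\le\epsilon_i^2+\frac{128}{m}\sum_{j=0}^iX_j .
\]
Taking expectations completes the proof.
\end{proof}

The bias--variance condition of \cite[Theorem 2(ii)]{TKJ} implies this hypothesis with $\delta=0$, $\xi_k=\|e_k\|$ and $2a>1$. For $q\ge2$, the expected squared gradient norm at the best iterate therefore decays polynomially faster than $1/K$.

\subsection{Boundedness of the Path Generated by RiGF}

The legs use no information about $f$. We now bound their length and their number.

\begin{theorem}\label{th:legs}
Under Assumptions~\ref{as:smooth}--\ref{as:err}, the legs of iterations $0,\dots,K-1$ of Algorithm~\ref{alg} have total length at most
\[
S=\frac{1}{q\omega}\Big(\Phi_0+\frac{m}{\epsilon^2}\sum_{k<K}r_k\Big).
\]
Their number is finite, and for fixed $q$ it is bounded by a polynomial in $K$, $S$, $\omega$, $\Lambda$ and $1/m$.
\end{theorem}

\begin{proof}
By induction on $K$, we may assume that the first $K$ calls take place. The length bound follows from \eqref{eq:leg}, \eqref{eq:call} and $\Phi\ge0$. In particular, every leg ends.

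We have $\|N_u\|\le\omega$, and any product of $q$ matrices of this form vanishes. So the transition matrix of $\dot z=N_uz$ over any part of the path has norm at most $T=(1+\omega S)^{q-1}$. Calls only decrease $P$ in the semidefinite order, and $\|Q\|=2\omega$. Hence $\|P\|\le\bar P=T^2(\Lambda+2\omega S)$ throughout.

A call changes $Z$ by at most $\bar Pw(\|y\|+\tau)\le\bar P$ in norm. Therefore $\|Z\|\le T\bar P(K+\kappa S)$, and along every leg
\[
\Big\|\frac{d\hat g}{dt}\Big\|\le V:=\omega T\bar P(K+\kappa S)+\kappa\bar P .
\]
During a leg, $\langle\hat g,u\rangle$ rises from below $-\tau$ to $-\tau/2$. Each leg thus has length at least $\tau/(2V)$, and there are at most $2VS/\tau$ legs.
\end{proof}

\begin{remark}[Cost and comparison with RiGD]
Our rates count gradient calls. RiGF does more work per call than RiGD, since it stores a $D\times D$ matrix and may follow many geodesics. For $q\ge2$ its bound depends on $d$, so the gain appears once $\epsilon$ is small in terms of $d$. Its dependence on $1-\delta^2$ is also worse than that in \cite[Theorem 3]{TKJ}. Giving every second call to RiGD retains the better of the two guarantees at twice the number of calls.
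\end{remark}

\section{Optimality of the Rate and the Dimension Factor}\label{sec:lower}

By \eqref{eq:ZS}, the power of $\epsilon$ in Theorem~\ref{th:main} is optimal on $\R^d$ among deterministic methods that use only gradients. We now show that a power of $d$ is necessary too.

\begin{theorem}\label{th:lower}
Let $q\ge2$, $\delta\in(0,1)$ and
\[
0\le b<1-\frac2q\Big(1-\frac{\arcsin\delta}{\pi}\Big).
\]
There is $c=c(q,\delta,b)>0$ with the following property. Let $d\ge12$, let $L_q,\Gamma,\epsilon>0$, and let
\[
1\le K\le c\,d^{\,b}\,\Gamma L_q^{1/q}\epsilon^{-(q+1)/q}-d .
\]
Consider any deterministic method that chooses $x_0=0,x_1,\dots,x_{K-1}\in\R^d$ from inexact gradients alone. There are $f\in C^\infty(\R^d)$ and answers $\Delta_k$ that satisfy Assumptions~\ref{as:smooth}--\ref{as:err} with $\xi_k=0$, such that $\|\nabla f(x_k)\|>\epsilon$ for all $k<K$.
\end{theorem}

For $q=2$ the condition is $b<\arcsin(\delta)/\pi$, and this limit tends to $1/2$ as $\delta\to1$. For $\delta>\sqrt3/2$ it exceeds the exponent $1/3$ that is attainable with exact gradients \cite{MP}.

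The proof uses a hard quadratic. The next lemma is a version, for the gradient norm, of the construction of Vasin and Gasnikov \cite[Theorem 4.1]{VG}. Both the exponent and the use of a spectrum lying in a sector appear there. Let $\mathcal E_i$ denote the span of the first $i$ coordinate vectors.

\begin{lemma}\label{lem:quad}
Let $\theta\in(0,\pi/2)$, $\alpha=2-2\theta/\pi$, $n\ge1$ and $\mu=(n+1)^{-\alpha}/20$. There are real square matrices $H=H^\top$ and $\widetilde H$ of size $4n+6$, and a vector $v^*$ with $\|v^*\|\le1$, such that:
\begin{itemize}
\item[(a)] $\mu I\preceq H\preceq I/4$, and $\|(\widetilde H-H)v\|\le\sin\theta\,\|Hv\|$ for all $v$;
\item[(b)] $\widetilde Hv^*\in\mathcal E_1$, and $\widetilde H\mathcal E_i\subseteq\mathcal E_{i+1}$ for $i\le n$;
\item[(c)] $\|H(v-v^*)\|\ge\mu/3$ for all $v\in\mathcal E_n$.
\end{itemize}
\end{lemma}

\begin{proof}
For $|\zeta|\ge1$ let $\psi(\zeta)=\zeta(1-1/\zeta)^\alpha$, with the principal branch. For $0\le\phi\le2\pi$,
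\[
-\psi(e^{\mathrm i\phi})=\big(2\sin(\phi/2)\big)^\alpha e^{\mathrm i(\phi-\pi)\theta/\pi}.
\]
Put $\zeta_0=1+1/n$, so that $20\mu\le\psi(\zeta_0)\le1$, and let $z(\zeta)=\frac{\cos\theta}{20}(\psi(\zeta_0)-\psi(\zeta))$. On the unit circle, $|\arg z|\le\theta$ and $\mu\le|z|/\cos\theta\le1/4$.

If $\mathsf p$ is a polynomial of degree at most $n$, then $\zeta^{-n}\mathsf p(z(\zeta))$ is bounded and analytic for $|\zeta|>1$, and continuous up to the circle. The Poisson formula at $\zeta_0$ gives a probability measure $\varpi$ on the circle, independent of $\mathsf p$, with
\[
\mathsf p(0)=\zeta_0^n\int\zeta^{-n}\mathsf p(z(\zeta))\,d\varpi(\zeta).
\]
Apply Carath\'eodory's theorem to the vectors $\zeta^{-n}(1,z,\dots,z^n)\in\mathbb C^{n+1}$. It lets us replace $\varpi$ by weights $\varpi_j\ge0$ at $2n+3$ points $\zeta_j$. With $z_j=z(\zeta_j)$ and $\zeta_0^n<3$, we get
\begin{equation}\label{eq:poly}
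|\mathsf p(0)|\le3\Big(\sum_j\varpi_j|\mathsf p(z_j)|^2\Big)^{1/2}.
\end{equation}

On $\mathbb C^{2n+3}\cong\R^{4n+6}$ define
\[
\widetilde H=\diag(z_j),\qquad H=\diag(|z_j|/\cos\theta),\qquad
\mathbf b=(\sqrt{\varpi_j})_j,\qquad v^*=\mu\cos\theta\,\widetilde H^{-1}\mathbf b .
\]
Then $\|v^*\|\le1$, and (a) holds because $|e^{\mathrm i\phi}\cos\theta-1|\le\sin\theta$ for $|\phi|\le\theta$.

Let $\mathcal K_i$ be the real span of $\mathbf b,\dots,\widetilde H^{i-1}\mathbf b$. For $v\in\mathcal K_n$ we have $\widetilde H(v-v^*)=\mathsf p(\widetilde H)\mathbf b$, with $\deg\mathsf p\le n$ and $\mathsf p(0)=-\mu\cos\theta$. So \eqref{eq:poly} gives $\|H(v-v^*)\|\ge\mu/3$. In particular $v^*\notin\mathcal K_n$. Thus $\mathcal K_n$ is not invariant under the invertible map $\widetilde H$, and $\dim\mathcal K_{n+1}=n+1$. Choosing an orthonormal basis with $\mathcal E_i=\mathcal K_i$ for $i\le n+1$ gives (b) and (c).
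\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We place rotated copies of the quadratic along a line. In each copy, the relative error hides the slope along the line for $n$ calls.

Choose $0<\theta<\arcsin\delta$ with $b<1-\alpha/q$, where $\alpha=2-2\theta/\pi$. Choose $\eta\in(0,1)$ with $\delta_1:=\sin\theta/(1-\eta)<\delta$, and put $\varrho=1+1/\eta$. Apply Lemma~\ref{lem:quad} with $n=\lfloor(d-7)/5\rfloor$, and let $\ell=\lceil\log_2(1/\mu)\rceil$. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The constants $c_0,C_1,C_2,C_3$ below depend only on $q,\delta,b$.

\emph{Step 1: one cell.} For $s\in[0,5\ell]$ define
\[
\beta(s)=\varphi(1-s/\ell)^\ell+\varphi(s/\ell-4)^\ell,\qquad
\chi(s)=\varphi(s/\ell-1)\,\varphi(4-s/\ell).
\]
Thus $\beta=0$ on $[\ell,4\ell]$, $\chi=0$ outside $(\ell,4\ell)$, and $\chi=1$ on $[2\ell,3\ell]$. The derivatives of $\beta$ and $\chi$ up to order $q+1$ are bounded independently of $\ell$. Indeed, the $i$th derivative of $y^\ell$ on $[0,1]$ is at most $\ell^i$, and each derivative in $s$ brings a factor $1/\ell$. Since $y^{\ell-1}\le2y^\ell+2^{1-\ell}$ on $[0,1]$, we also have
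\begin{equation}\label{eq:beta}
|\beta'|\le2\|\varphi'\|_\infty(\beta+\mu).
\end{equation}

For $U\in\R^{(d-1)\times(4n+6)}$ with orthonormal columns, put $H_U=UHU^\top+\frac14(I-UU^\top)$, and define $\widetilde H_U$ in the same way. These matrices satisfy (a). For $v\in\R^{d-1}$ let
\begin{gather*}
\bar v=v-\chi(s)Uv^*,\qquad a_2=(1-\beta(s))\,\varphi(2-\|v\|/\varrho),\\
G_U(s,v)=\tfrac12(1-a_2)\|v\|^2+\tfrac12a_2\langle\bar v,H_U\bar v\rangle\ \ge0 .
\end{gather*}
The function $G_U-\frac12\|v\|^2$ vanishes for $\|v\|\ge2\varrho$, and it vanishes to infinite order at $s=0$ and $s=5\ell$. Since $q\ge2$, the $(q+1)$st derivative of $G_U$ is bounded independently of $n$, $d$ and $U$.

Differentiation gives $\nabla_vG_U=a_1v+a_2H_U\bar v$, where
\[
a_1=1-a_2+\frac{(1-\beta)\,\varphi'(2-\|v\|/\varrho)}{2\varrho\|v\|}\big(\|v\|^2-\langle\bar v,H_U\bar v\rangle\big).
\]
The last term is zero for $\|v\|\le\varrho$. Otherwise $\|\bar v\|\le2\|v\|$, so it is nonnegative. Hence $a_1\ge1-a_2\ge\beta$. The matrix $M=a_1I+a_2H_U$ therefore commutes with $H_U$ and satisfies $M\succeq H_U$ and $M\succeq a_1I\succeq\beta I$.

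Now $\nabla_vG_U=M\bar v+a_1\chi Uv^*$. If $a_1\chi\ne0$, then $\beta=0$ and $\|v\|>\varrho$. In that case $\|\bar v\|\ge1/\eta$, so $\|a_1\chi Uv^*\|\le\eta\|M\bar v\|$. In all cases,
\begin{equation}\label{eq:gradv}
\|\nabla_vG_U\|\ge(1-\eta)\|M\bar v\|
\ge(1-\eta)\max\big\{\|H_U\bar v\|,\ \tfrac12(\beta+\mu)\|\bar v\|\big\}.
\end{equation}
The remaining derivative is
\[
\partial_sG_U=\tfrac12\beta'\,\varphi(2-\|v\|/\varrho)\big(\|v\|^2-\langle\bar v,H_U\bar v\rangle\big)-a_2\chi'\langle Uv^*,H_U\bar v\rangle .
\]
Its first term is nonzero only where $\bar v=v$ and $\|v\|\le2\varrho$, so it is at most $\varrho|\beta'|\,\|\bar v\|$ in size. By \eqref{eq:beta} and \eqref{eq:gradv},
\begin{equation}\label{eq:grads}
|\partial_sG_U|\le C_1\|\nabla_vG_U\| .
\end{equation}

\emph{Step 2: the answers.} Choose $c_0>0$ with $5\|\varphi'\|_\infty c_0\le(\delta-\delta_1)(1-\eta)/3$, and put $\gamma_0=c_0\mu$. Write $x=(t,v)$, and divide the $t$-axis into cells $[5\ell j,5\ell(j+1))$, $j\in\mathbb Z$. Each cell has its own matrix $U$ and the local coordinate $s=t-5\ell j$. A call in that cell receives the answer
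\begin{equation}\label{eq:answer}
\big(\partial_sG_U-\gamma_0,\ \ a_1v+a_2\widetilde H_U\bar v\big).
\end{equation}

We choose the columns of $U$ as the calls arrive, starting from an arbitrary first column. At the $i$th call in the cell, with $i\le n$, we choose column $i+1$ orthogonal to the earlier columns and to the $v$-parts of these $i$ calls. All later columns will also be orthogonal to those $v$-parts. This is possible because $d-1\ge(4n+6)+n$.

With this rule, $U^\top v\in\mathcal E_i$ is already determined at the $i$th call. The scalars $a_1$, $a_2$ and $\partial_sG_U$ depend only on $s$, $\|v\|$ and $U^\top v$. By (b), the vector
\[
\widetilde H_U\bar v=U\widetilde H(U^\top v-\chi v^*)+\tfrac14(v-UU^\top v)
\]
involves only the first $i+1$ columns. So \eqref{eq:answer} does not depend on the columns still to be chosen. We complete $U$ after the $n$th call in the cell, or at the end of the run if there are fewer calls.

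\emph{Step 3: the function.} At the end of the run, call a cell \emph{crowded} if it received more than $n$ calls. Define $\Psi$ by $\Psi(0)=0$ and
\[
\Psi'(t)=\begin{cases}-\gamma_0&\text{in crowded cells},\\
-\gamma_0+5\gamma_0\,\varphi'(s/\ell-2)&\text{in the other cells}.\end{cases}
\]
Let $f_0(t,v)=\Psi(t)+G_U(s,v)$, with the matrix $U$ of the cell that contains $t$. This function is $C^\infty$, with $\|\nabla^{q+1}f_0\|\le C_2$ and $f_0(0)=0$. The net change of $\Psi$ is $-5\ell\gamma_0$ across a crowded cell and zero across any other cell. There are at most $K/n$ crowded cells, so
\begin{equation}\label{eq:gap}
\inf f_0\ge\inf\Psi\ge-5\ell\gamma_0\,(K/n+1).
\end{equation}

Consider any call. By (a) and \eqref{eq:gradv}, the error in the $v$-part of \eqref{eq:answer} is at most $\delta_1\|\nabla f_0\|$. There are two cases for the $t$-part.

If $\Psi'(t)=-\gamma_0$, the $t$-part is exact, and \eqref{eq:grads} gives $\gamma_0\le(1+C_1)\|\nabla f_0\|$.

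Otherwise the cell is not crowded and $s\in(2\ell,3\ell)$. Then $\chi=1$ and $U^\top v\in\mathcal E_n$, so (c) and \eqref{eq:gradv} give $\|\nabla f_0\|\ge(1-\eta)\mu/3\ge\gamma_0$. The error in the $t$-part is at most $5\|\varphi'\|_\infty\gamma_0\le(\delta-\delta_1)\|\nabla f_0\|$.

Thus every answer has relative error at most $\delta$, and $\|\nabla f_0\|\ge\gamma_1:=\gamma_0/(1+C_1)$ at every call.

\emph{Step 4: scaling.} Put
\[
r=\Big(\frac{2C_2\epsilon}{\gamma_1L_q}\Big)^{1/q},\qquad f(x)=\frac{2\epsilon r}{\gamma_1}\,f_0(x/r).
\]
These factors do not depend on the method, so Steps 2 and 3 can be applied to the correspondingly rescaled method. Relative errors are unchanged, $\|\nabla^{q+1}f\|\le L_q$, and $\|\nabla f(x_k)\|\ge2\epsilon$ for all $k<K$. By \eqref{eq:gap},
\[
f(0)-\inf f\le10(1+C_1)\,\epsilon r\ell\,\frac{K+n}{n}
\le C_3\,n^{\alpha/q-1}\log(n+1)\,\epsilon^{(q+1)/q}L_q^{-1/q}(K+d).
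\]
Since $n\ge d/16$ and $b<1-\alpha/q$, this is at most $\Gamma$ when $c$ is small enough.
\end{proof}

At the origin, $f_0$ agrees with $-\gamma_0t+\frac12\|v\|^2$ to infinite order. By \eqref{eq:sigma}, the number $B$ for these instances does not depend on $\epsilon$. As $\epsilon\to0$, the lower bound therefore constrains the leading term of \eqref{eq:Keps}.

\section{RiGF on the Grassmannian}\label{sec:grass}

Represent a point of $\mathrm{Gr}(p,n)$ by $X\in\R^{p\times n}$ with $XX^\top=I$, so that $d=p(n-p)$. Tangent vectors are matrices $V$ with $VX^\top=0$, and the tangent projection is $V\mapsto V(I-X^\top X)$. A leg with initial velocity $U$ has a closed form \cite{EAS}:
\[
X(t)=Xe^{t\Omega},\qquad F_i(t)=F_ie^{t\Omega},\qquad \Omega=X^\top U-U^\top X .
\]
For class covariances $\Sigma_1,\Sigma_2\succ0$ and mean difference $s$, put $C_i=X\Sigma_iX^\top$. Up to an additive constant, the divergence maximized in \cite{TKJ} is
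\[
J(X)=\tr(C_2^{-1}C_1)+\tr(C_1^{-1}C_2)+s^\top X^\top(C_1^{-1}+C_2^{-1})Xs .
\]

\begin{corollary}
Suppose the $k$th gradient of $f=-J$ is computed from positive definite covariance estimates that are within $\cO((k+1)^{-a})$ of $\Sigma_1$ and $\Sigma_2$, where $a>0$. For every $q$, the staged method, run with valid bounds $L_q$ and $\Gamma$, satisfies
\[
\min_{k<K}\|\grad J(X_k)\|^2=\cO\big(K^{-2\min\{a,\,q/(q+1)\}}\big).
\]
\end{corollary}

\begin{proof}
The function $J$ is jointly smooth in $X$ and in the positive definite pair $(\Sigma_1,\Sigma_2)$, and the Grassmannian is compact. So Assumptions~\ref{as:smooth} and~\ref{as:gap} hold for every $q$. Moreover, $\grad J$ is Lipschitz in the covariances near the true pair, uniformly in $X$. Hence Assumption~\ref{as:err} holds with $\delta=0$ and $\xi_k=\cO((k+1)^{-a})$, and Corollary~\ref{cor:rate}(ii) applies.
\end{proof}

The uniform covariance perturbation studied in \cite{TKJ} decays with $a=1$. At this error level, taking $q$ large replaces $\cO(1/K)$ by $\cO(K^{-2+\eta})$ for any $\eta>0$. By Corollary~\ref{cor:rate}(i), the same holds under any fixed relative error $\delta<1$. The constants depend on $\eta$ and on the dimension.

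\section{Conclusion}

In finite dimension, a relative gradient error below one does not change the best rate that a deterministic method can guarantee from gradients alone. With a Lipschitz $q$th derivative this rate is $K^{-2q/(q+1)}$, and RiGF attains it on every complete manifold. For Lipschitz Hessians, its factor $\sqrt d$ has the best exponent that is valid for all $\delta<1$.

We have not determined the best power of $d$ for a fixed $\delta$, or for $q\ge3$. We also report no experiments. Using the method at the dimensions that arise in imaging would require a cheaper representation of $P$.

\end{document}
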